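# Sharp Sample Complexity for Regression with Convex Classes and for Learning Convex Hulls of Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the sample complexity of regression with squared loss for every convex class $F$ of $[-1,1]$-valued functions, with labels in $[-2,2]$. Up to absolute constants in value and in scale, it is $(\mathrm{fat}_F(\sqrt\epsilon)+\ln(1/\delta))/\epsilon$ whenever the fat-shattering dimension $\mathrm{fat}_F$ is non-zero at that scale. No regularity of the dimension is assumed, and the statement is false without convexity. The same bound holds for agnostic learning if, below scale $\sqrt\epsilon$, the dimension grows with an exponent smaller than two. For a convex hull, sample complexity exponents strictly between $3/2$ and $2$ correspond to discrepancy exponents of the base class. For fixed $d\ge2$, we show that learning the convex hull of axis-parallel boxes in $\mathbb R^d$, or of decision trees with a fixed number $k>d$ of leaves, takes $\Theta\big(\epsilon^{-3/2}\ln^{d-1/2}(1/\epsilon)+\epsilon^{-1}\ln(1/\delta)\big)$ examples. In every fixed dimension $d\geq 2$, the proof also gives sharp lower bounds for the entropy of distribution functions, for Tusnády's discrepancy problem, and for the small ball exponent of the Brownian sheet.

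*Index Terms* - Sample complexity, convex hull, fat-shattering dimension, metric entropy, discrepancy, decision trees.

## 1 Introduction

How many examples does it take to learn a convex class with squared loss? Lee, Bartlett and Williamson [15] showed that $O(\epsilon^{-1}\ln(1/\epsilon))$ suffice for a convex class of finite pseudo-dimension. They also showed that $O(\epsilon^{-2}\ln(1/\epsilon))$ suffice for the convex hull of any class of finite pseudo-dimension. Comparing this with a lower bound for non-convex classes (amended in [16]), they recommended learning the convex hull. They observed that its cost varies a great deal with the base class, but had no general way to determine that cost.

We give bounds with no logarithmic gap. They are collected in Table 1.

| *Learning Problem* | *Sample Complexity* |
|---|---|
| Regression (any convex class) | $\Theta\big(\mathrm{fat}_F(\Theta(\sqrt\epsilon))/\epsilon\big)$ |
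| Agnostic learning (convex, $\mathrm{fat}_F(\lambda\sqrt\epsilon)\le v\lambda^{-p}$ for $\lambda\le1$, $p<2$) | $O(v/\epsilon)$ |
| Either model (convex hull of $F$, $0<\beta<1/2$) | $O\big(\epsilon^{-1-1/(2-2\beta)}\big)$ if and only if $F$ has discrepancy $O(n^\beta)$ |
| Either model (convex hull of boxes in $\mathbb R^d$, fixed $d\ge2$) | $\Theta\big(\epsilon^{-3/2}\ln^{d-1/2}(1/\epsilon)\big)$ |

Table 1: Results for bounded classes, at fixed confidence and non-zero dimension.

For a fixed input distribution, regression is governed by local entropy [6, 30]. The difficulty lies in expressing this entropy through a dimension of the class. Mendelson and Vershynin [23] bounded the entropy at scale $\gamma$ by $C\,\mathrm{fat}_F(c\gamma)\ln(2/\gamma)$. Rudelson and Vershynin [26] removed the logarithm under the regularity assumption $\mathrm{fat}_F(a\gamma)\le\mathrm{fat}_F(\gamma)/2$. We show that for local entropy, convexity makes this assumption unnecessary: inside a ball, a convex class obeys the packing bound of a linear space of dimension $O(\mathrm{fat}_F(c\gamma))$. This gives the first two rows of the table. For polynomially growing entropy, agnostic upper bounds of this kind go back to Mendelson [20].

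The dimension of a convex hull is tied to the discrepancy of the base class. Connections of this type appear in [1, 10, 22], and a related dimension for boosting is studied in [9]. They lead to the third row.

For boxes and trees the discrepancy is polylogarithmic, and the question is the power of the logarithm. It depends on the entropy of $d$-variate distribution functions. Blei, Gao and Li [7] bounded this entropy by $O(\gamma^{-1}\ln^{d-1/2}(1/\gamma))$, and proved a matching lower bound for $d=2$ using Talagrand's theorem [27]. For $d\ge3$, the best lower bounds known to us have a power only slightly larger than $d-1$ [5, 7]. A corresponding gap appears in the regression rates of [12]. We show that $d-1/2$ is correct for all $d\ge2$. It follows that the worst-case discrepancy of $n$ points with respect to boxes is $\Theta(\ln^{d-1/2}n)$. This matches the upper bound of Nikolov [24] and improves the lower bound $\Omega(\ln^{d-1}n)$ of [19].

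Section 2 describes the model. Sections 3 and 4 contain the lower and upper bounds for convex classes. Section 5 treats convex hulls in general, and Section 6 treats boxes and trees. Section 7 discusses the limits of the results.

## 2 Definitions and Learning Model

Classes to be learned consist of functions from a set $\mathcal X$ to $[-1,1]$. Examples $(X,Y)$ are drawn independently from an unknown distribution on $\mathcal X\times[-2,2]$. The wider label range leaves room for noise. Put $L(f)=\mathbf E(Y-f(X))^2$.

The *agnostic sample complexity* $m_{\rm ag}(F,\epsilon,\delta)$ is the least number of examples from which some algorithm, for every distribution, finds with probability at least $1-\delta$ an $h\in F$ with $L(h)\le\inf_FL+\epsilon$. The *regression sample complexity* $m_{\rm reg}(F,\epsilon,\delta)$ asks this only for distributions with $\mathbf E[Y|X=\cdot\,]\in F$. Thus $m_{\rm reg}\le m_{\rm ag}$.

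Throughout, $0<\epsilon\le1$ and $0<\delta\le1/8$. As usual, we assume that the suprema and selections that occur are measurable. The letters $c,C$ denote positive constants that may change from line to line, and are absolute unless we say otherwise. We write $a\asymp b$ for $cb\le a\le Cb$, and $\mathrm{co}(F)$ for the convex hull of $F$.

**Definition 1** ([14]) *A class $F$ $\gamma$-shatters $x_1,\dots,x_n$ if there are levels $z_1,\dots,z_n$ such that for every $b\in\{\pm1\}^n$, some $f\in F$ has $b_i(f(x_i)-z_i)\ge\gamma$ for all $i$. The fat-shattering dimension $\mathrm{fat}_F(\gamma)$ is the supremum of such $n$.*

Given a probability measure $P$ on $\mathcal X$, let $\|\cdot\|$ be the $L_2(P)$ norm and $B(f,R)$ the closed ball of radius $R$ about $f$. A set is *$r$-separated* if its pairwise distances exceed $r$. Let $M(r,A)$ be the largest size of an $r$-separated subset of $A$. Let $N(r,A)$ be the least number of closed $r$-balls with centres in $A$ that cover $A$.

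The following elementary facts are proved in the Appendix.

**Lemma 2**

1. *Let $F$ be convex and $t_i>0$. Suppose that for every $b\in\{\pm1\}^n$, some $f\in F$ has $b_i(f(x_i)-z_i)\ge t_i$ for all $i$. Then the restriction of $F$ to $x_1,\dots,x_n$ contains $\prod_i[z_i-t_i,z_i+t_i]$.*
2. *Let $(x_i)_{i\in I}$ be points, not necessarily distinct, and let $\psi_i:\mathbb R\to\mathbb R$ be non-decreasing and 1-Lipschitz. At every scale, the class $\{i\mapsto\psi_i(f(x_i)):f\in F\}$ has dimension at most that of $F$.*
3. *Every $S\subseteq\{\pm1\}^n$ contains at least $|S|2^{-n}e^{n/8}$ vectors that pairwise differ in more than $n/4$ coordinates.*

## 3 Lower Bound for Sample Complexity

**Theorem 3** *If $F$ is convex and $\mathrm{fat}_F(2\sqrt\epsilon)\ge1$, then*
$$m_{\rm reg}(F,\epsilon,\delta)\ge\frac c\epsilon\Big(\mathrm{fat}_F(2\sqrt\epsilon)+\ln\frac1\delta\Big).$$
*This remains true for algorithms whose output need not lie in $F$.*

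The proof is the standard reduction to testing [29]. We state the reduction separately for later use, and prove it in the Appendix.

**Lemma 4** *Suppose $f_1,\dots,f_M\in F$, with $M\ge2$, satisfy $2\sqrt\epsilon<\|f_i-f_j\|\le D$ in $L_2(P)$ for $i\ne j$. Then every regression algorithm needs $c(\ln M+\ln(1/\delta))/D^2$ examples, even if it knows that $X$ has distribution $P$ and may output any function.*

**Proof (Theorem 3).** Put $\gamma=2\sqrt\epsilon$, and let $P$ be uniform on $n\ge1$ points that are $\gamma$-shattered with levels $z$. By Lemma 2(1), $F$ realizes every vector $z+\gamma b$ with $b\in\{\pm1\}^n$. By Lemma 2(3), at least $e^{n/8}$ of these have pairwise distances in $(\gamma,2\gamma]$. Apply Lemma 4. $\square$

Without convexity there is no matching upper bound. The indicators of single points of an infinite domain have dimension at most one at every scale. Under the uniform distribution on $\lfloor1/(4\epsilon)\rfloor$ points, Lemma 4 shows that they require $\Omega(\epsilon^{-1}\ln(1/\epsilon))$ examples.

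## 4 Learning Convex Classes

**Theorem 5** *Let $F$ be convex.*

1. *$\displaystyle m_{\rm reg}(F,\epsilon,\delta)\le\frac C\epsilon\Big(\mathrm{fat}_F(c\sqrt\epsilon)+\ln\frac1\delta\Big)$.*
2. *If $0\le p<2$ and $\mathrm{fat}_F(\lambda\sqrt\epsilon)\le v\lambda^{-p}$ for all $0<\lambda\le1$, then $m_{\rm ag}(F,\epsilon,\delta)\le C_p(v+\ln(1/\delta))/\epsilon$, where $C_p$ depends only on $p$.*

Both parts rest on the next theorem, in which the functions need not be bounded.

**Theorem 6** *Let $F$ be a convex class of real-valued functions, $P$ any probability measure, $f_0\in F$ and $0<r\le R$. Then*
$$\ln M\big(r,F\cap B(f_0,R)\big)\le C\,\mathrm{fat}_F(cr)\ln\frac{2R}r .$$

Our starting point is the theorem of Mendelson and Vershynin [23], which has a uniform bound where Theorem 6 has an $L_2$ bound. It holds in every $L_p$ with $1\le p<\infty$, with constants depending on $p$ (see also [21]). We take $p=4$.

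**Lemma 7** *There are absolute constants $C_0$ and $0<c_0\le1$ with the following property. If the functions in $A$ are bounded in absolute value by $b$, and $0<t<b$, then for every probability measure $Q$, each subset of $A$ that is $t$-separated in $L_4(Q)$ has at most $(2b/t)^{C_0\,\mathrm{fat}_A(c_0t)}$ elements.*

An $L_2$ ball contains tall, narrow spikes, and these cause the logarithmic loss. The idea of the proof is a dichotomy. If the spikes keep appearing in the same places, a change of density flattens them. If they appear in many different places, convex combinations of them shatter many sets at once, which is impossible when the dimension is small. Changes of density are a classical tool for subspaces and operators [17, 25]. The next lemma provides one for a convex class. Write $A/w=\{f/w:f\in A\}$.

**Lemma 8** *Let $\mathcal X$ be finite, let $P$ give positive mass to every point, and let $A$ be a convex subset of the unit ball of $L_2(P)$. For every integer $k\ge1$ there is a function $u\ge0$ with $\mathbf E_Pu=1$ and*
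$$\mathrm{fat}_{A/\sqrt{1+u}}(16k)\le C\,\mathrm{fat}_A(c_0)/k .$$

**Proof.** Put $h=16k$, and let $s$ be the minimum of $\mathrm{fat}_{A/\sqrt{1+u}}(h)$ over all such $u$. We may assume $s\ge1$, and then $\mathrm{fat}_A(c_0)\ge1$.

A *block* consists of points $x_1,\dots,x_s$, levels $z_i$ and widths $t_i\ge h$ such that the restriction of $A$ to these points contains $\prod_i[z_i-t_i,z_i+t_i]$. Associate with a block the measure $\nu=\sum_it_i^{-2}\delta_{x_i}$. By Lemma 2(1), for every $u$ there is a block with $t_i=h\sqrt{1+u(x_i)}$. This block has $\int u\,d\nu\le s/h^2$.

We claim that some convex combination of the measures $\nu$ lies in the open convex set
$$U=\{\nu\in\mathbb R^{\mathcal X}:\ \nu(x)<2sP(x)/h^2\ \text{ for all }x\}.$$
Otherwise there is a non-zero $u$ such that $\int u\,d\nu\ge\sup_{\nu'\in U}\int u\,d\nu'$ for every block. Since the supremum is finite, $u\ge0$. After normalizing so that $\mathbf E_Pu=1$, the supremum is $2s/h^2$, which contradicts the previous paragraph.

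Hence there is a random block, taking finitely many values, such that for every function $g$,
$$\mathbf E\sum_{i=1}^s\frac{g(x_i)^2}{t_i^2}\le\frac{2s}{h^2}\|g\|^2.\tag1$$
For each block and each $b\in\{\pm1\}^s$, choose $f_b\in A$ with $f_b(x_i)=z_i+b_it_i$. Let $\bar f$ be the average of the $f_b$, and put $g_b=f_b-\bar f$. Then $g_b(x_i)=b_it_i$. For uniformly random $b$ we have $\mathbf Eg_b=0$ and $\mathbf E\|g_b\|^2\le1$.

Draw $k$ independent blocks, indexed by $l$, and put $n=ks$. For $b=(b^1,\dots,b^k)\in\{\pm1\}^n$, define $\xi_b\in\mathbb R^n$ by
$$\xi_b(l,i)=\frac1{t^l_i}\sum_{l'=1}^kg^{l'}_{b^{l'}}(x^l_i)=b^l_i+\sum_{l'\ne l}\frac{g^{l'}_{b^{l'}}(x^l_i)}{t^l_i}.$$
Let $b$ be uniformly random. Given the blocks, the terms of the last sum are independent with mean zero. Also, block $l$ is independent of $g^{l'}_{b^{l'}}$ for $l'\neq l$. So (1) gives
$$\mathbf E\,\frac1n|\xi_b-b|^2\le\frac{k(k-1)}{n}\cdot\frac{2s}{h^2}\le\frac1{128}.$$

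Fix blocks for which the average over $b$ satisfies this bound. Measure distance in $L_2$ of the uniform distribution on the $n$ coordinates. For at least half of all $b$, the vector $\xi_b$ is within $1/8$ of $b$. It stays so when its coordinates are clipped to $[-1,1]$. By Lemma 2(3), at least $\frac12e^{n/8}$ of the clipped vectors are $3/4$-separated in $L_2$, and therefore in $L_4$.

By convexity, $\frac1k\sum_{l'}f^{l'}_{b^{l'}}$ belongs to $A$. Coordinate $(l,i)$ of $\xi_b$ is a fixed affine function of the value of this average at $x^l_i$, with slope $k/t^l_i\le1/16$. By Lemma 2(2), applied to $A/16$, the clipped vectors have dimension at most $\mathrm{fat}_A(12c_0)\le\mathrm{fat}_A(c_0)$ at scale $3c_0/4$. Lemma 7 now gives $n/8-\ln2\le C\,\mathrm{fat}_A(c_0)$. Since $\mathrm{fat}_A(c_0)\ge1$, we obtain $ks\le C\,\mathrm{fat}_A(c_0)$. $\square$

After the change of density, the dimension decays polynomially at large scales. This is the kind of regularity assumed in [26], and a truncation argument completes the proof.

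**Proof (Theorem 6).** Take a finite $r$-separated subset of $F\cap B(f_0,R)$. By the law of large numbers, some empirical measure keeps it $r$-separated and inside $B(f_0,2R)$. Replace $P$ by this measure and $\mathcal X$ by its support. Put
$$A=\Big\{\frac{f-f_0}{2R}:f\in F\cap B(f_0,2R)\Big\},\qquad\rho=\frac r{2R},\qquad v=\mathrm{fat}_A(c_0\rho/8).$$
Then $v\le\mathrm{fat}_F(c_0r/8)$, so it suffices to show that $\ln M(\rho,A)\le Cv\ln(1/\rho)$.

Let $u_j$ be given by Lemma 8 with $k=2^j$. Define
$$w^2=\sum_{j\ge1}2^{-j}(1+u_j),\qquad A'=A/w,\qquad dQ=\tfrac12w^2\,dP.$$
Then $Q$ is a probability measure and $A'$ lies in the unit ball of $L_2(Q)$. A $\rho$-separated subset of $A$ becomes a $\rho/2$-separated subset of $A'$.

Since $w\ge1$, we have $\mathrm{fat}_{A'}\le\mathrm{fat}_A$. Since $w\ge2^{-j/2}\sqrt{1+u_j}$, we also have $\mathrm{fat}_{A'}(16\cdot2^{3j/2})\le Cv2^{-j}$. Together these give
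$$\mathrm{fat}_{A'}(t)\le Cv\,t^{-2/3}\qquad(t\ge c_0).\tag2$$

Let $\tau_j=20\cdot2^j/\rho$ for $j\ge0$, and let $T_j$ denote clipping to $[-\tau_j^4,\tau_j^4]$. Each $f\in A'$ decomposes as
$$f=T_0f+\sum_{j\ge0}(T_{j+1}-T_j)f.$$
As $A'$ is uniformly bounded on the finite set $\mathcal X$, only finitely many $j$ contribute. The maps $T_0$ and $T_{j+1}-T_j$ are non-decreasing and 1-Lipschitz, so they do not increase the dimension.

Choose a maximal $\rho/8$-separated subset of $T_0A'$ in $L_4(Q)$. By Lemma 7, the logarithm of its size is at most $Cv\ln(1/\rho)$. For each $j\geq 0$, choose a maximal $\tau_j$-separated subset of $(T_{j+1}-T_j)A'$ in $L_4(Q)$. By Lemma 7 and (2), the logarithms of the sizes of these sets sum to at most
$$Cv\sum_{j\ge0}\tau_j^{-2/3}\ln(32\tau_j^3)\le Cv.$$

By Markov's inequality, each function in $(T_{j+1}-T_j)A'$ vanishes outside a set of measure at most $\tau_j^{-8}$. By Hölder's inequality, two such functions within $\tau_j$ in $L_4(Q)$ are within $(2\tau_j^{-8})^{1/4}\tau_j=2^{1/4}/\tau_j$ in $L_2(Q)$. These errors sum to less than $\rho/8$.

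Thus every $f\in A'$ is within $\rho/4$ in $L_2(Q)$ of a sum with one term from each chosen set. Distinct members of a $\rho/2$-separated set need distinct sums, and there are at most $\exp(Cv\ln(1/\rho))$ sums. $\square$

The passage from Theorem 6 to Theorem 5 uses standard methods: least squares on a net [30], comparison of empirical and true norms [13], and localized Rademacher averages [3]. The symmetrization, contraction, chaining and concentration inequalities used below can be found in [8].

**Proof (Theorem 5).** Write $\|\cdot\|_m$ and $\langle\cdot,\cdot\rangle_m$ for the empirical norm and inner product, and $\hat L$ for the empirical loss.

*Part 1.* Let $r=\sqrt\epsilon/20$ and $v=\mathrm{fat}_F(cr)$, with $c$ small enough that Theorem 6 applies with dimension $v$ at separation $r/2$. Take $m\ge C(v+\ln(1/\delta))/r^2$. From the inputs alone, the algorithm chooses a maximal $r$-separated subset $S$ of $F$ in $\|\cdot\|_m$. It returns a minimizer $\hat f$ of $\hat L$ over $S$.

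Let $f^*\in F$ be the regression function and $\zeta_i=Y_i-f^*(X_i)$. Condition on the inputs, and pick $f'\in S$ with $\|f'-f^*\|_m\le r$. If $t=\|f-f'\|_m\ge4r$, then
$$\hat L(f)-\hat L(f')\ge t^2/2-2\langle\zeta,f-f'\rangle_m.$$
By Hoeffding's inequality, the right side is non-positive with probability at most $e^{-mt^2/128}$. Counting the points of $S$ in dyadic shells with Theorem 6 gives
$$\mathbf{Pr}\big(\|\hat f-f'\|_m\ge4r\big)\le\sum_{j\ge2}\exp\big(Cv(j+2)-4^jmr^2/128\big)\le\delta/2.$$
Outside this event, $\|\hat f-f^*\|_m\le a$, where $a=5r$.

Let $E$ be the event that some $g\in F-f^*$ has $\|g\|_m\le a$ and $\|g\|>4a$. Draw a second sample, with empirical norm $\|\cdot\|_m'$. For a fixed such $g$, Chebyshev's inequality gives $\|g\|_m'\ge2a$ with probability at least $1/2$, because $|g|\le2$ and $ma^2\ge1$. By convexity we may scale $g$ down. So $\mathbf{Pr}(E)\le2\,\mathbf{Pr}(E')$, where $E'$ is the event that some $g\in F-f^*$ has $\|g\|_m\le a$ and $\|g\|_m'=2a$.

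Condition on the pooled sample, and swap corresponding points of the two samples at random. In the pooled norm, every witness of $E'$ lies in $(F-f^*)\cap B(0,2a)$. By Theorem 6, this set has an $a/8$-cover of size $e^{Cv}$ with centres in the set. The centre $g$ nearest to a witness satisfies
$$(\|g\|_m')^2-\|g\|_m^2\ge(7a/4)^2-(5a/4)^2\ge a^2.$$
Every centre also satisfies $\sum_i(g(X_i')^2-g(X_i)^2)^2\le32ma^2$. Hoeffding's inequality for the swaps therefore gives $\mathbf{Pr}(E')\le e^{Cv-ma^2/64}\le\delta/4$.

Hence, with probability at least $1-\delta$, we have $L(\hat f)-L(f^*)=\|\hat f-f^*\|^2\le16a^2=\epsilon$.

*Part 2.* The algorithm returns $\hat f\in F$ with $\hat L(\hat f)\le\inf_F\hat L+\epsilon/4$. Let $L^*=\inf_FL$, and fix $f_0\in F$ with $L(f_0)\le L^*+\epsilon/4$.

Suppose $L(\hat f)>L^*+\epsilon$. Then some $f$ on the segment from $f_0$ to $\hat f$ has $L(f)=L^*+\epsilon$ and $\hat L(f)\le\hat L(f_0)+\epsilon/4$. The relation
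$$L^*\le L\Big(\frac{f+f_0}2\Big)=\frac{L(f)+L(f_0)}2-\frac{\|f-f_0\|^2}4$$
shows that $f-f_0$ lies in $H=(F-f_0)\cap B(0,2\sqrt\epsilon)$. Failure therefore implies $Z\ge\epsilon/2$, where
$$Z=\sup_{g\in H}\big|(L-\hat L)(f_0+g)-(L-\hat L)(f_0)\big|.$$

Let $\omega=\mathbf E\sup_{g\in H}|\langle\sigma,g\rangle_m|$, where $\sigma$ is a vector of independent random signs, and let $\hat R=\sup_{g\in H}\|g\|_m$. Symmetrization and contraction give $\mathbf EZ\le24\omega$ and $\mathbf E\hat R^2\le4\epsilon+16\omega$.

For any fixed inputs, consider $\{g\in F-f_0:\|g\|_m\le\sqrt\epsilon\}$. By Dudley's entropy integral and Theorem 6, its Rademacher average is at most
$$C\sqrt{\frac\epsilon m}\int_0^1\sqrt{v\lambda^{-p}\ln(2/\lambda)}\,d\lambda .$$
For any small absolute constant $\eta\le1/32$, this is at most $\eta\epsilon$ once $m\ge C_pv/\epsilon$ with $C_p$ large enough. By convexity, $H$ lies in this set dilated by $\max(1,\hat R/\sqrt\epsilon)\le1+\hat R^2/\epsilon$. Thus $\omega\le\eta(5\epsilon+16\omega)$, and so $\omega\le10\eta\epsilon$.

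The loss differences defining $Z$ are bounded by 12 and have variance at most $144\epsilon$. By Talagrand's concentration inequality, with probability at least $1-\delta$,
$$Z\le2\,\mathbf EZ+C\sqrt{\frac{\epsilon\ln(1/\delta)}m}+\frac{C\ln(1/\delta)}m.$$
For small $\eta$ and the stated sample size, this is less than $\epsilon/2$. $\square$

## 5 Learning Convex Hulls

We now express the cost of $\mathrm{co}(F)$ through $F$ itself. The *discrepancy* of $F$ is
$$\mathrm{disc}_F(n)=\sup_{S\subseteq\mathcal X,\ |S|\le n}\ \min_{b\in\{\pm1\}^S}\ \sup_{f\in F}\Big|\sum_{x\in S}b_xf(x)\Big|.$$

**Theorem 9** *Let $F$ be any class of $[-1,1]$-valued functions, let $0<\beta<1/2$, and put $p=1/(1-\beta)$. The following are equivalent, with constants allowed to depend on $F$ and $\beta$.*

1. *$m_{\rm ag}(\mathrm{co}(F),\epsilon,1/8)=O(\epsilon^{-1-p/2})$.*
2. *$m_{\rm reg}(\mathrm{co}(F),\epsilon,1/8)=O(\epsilon^{-1-p/2})$.*
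3. *$\mathrm{fat}_{\mathrm{co}(F)}(\gamma)=O(\gamma^{-p})$.*
4. *$\mathrm{disc}_F(n)=O(n^\beta)$.*

One direction uses a known observation (see [1, 22]).

**Lemma 10** *If $\mathrm{co}(F)$ $\gamma$-shatters $n$ points, then $\mathrm{disc}_F(n)\ge\gamma n$.*

**Proof.** For any signs $b$, let $g,g'\in\mathrm{co}(F)$ be the witnesses for $b$ and $-b$. Then $\sum_ib_i(g(x_i)-g'(x_i))\ge2\gamma n$. So one of $g,g'$ has signed sum at least $\gamma n$ in absolute value, and hence so does some member of $F$. $\square$

For the converse we combine Beck's partial colouring method [4] with the duality theorem of Artstein, Milman and Szarek [2].

**Lemma 11** ([2]) *Let $T$ be a symmetric convex body in a Euclidean space with unit ball $B$, and let $T^\circ$ be its polar. If $T$ is covered by $N$ translates of $tB$, then $B$ is covered by $N^C$ translates of $CtT^\circ$.*

We also need to pass from local to global entropy. Let $K$ be a convex class of $[-1,1]$-valued functions. Refining a cover one dyadic scale at a time and applying Theorem 6 gives
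$$\ln N(\gamma,K)\le\sum_{j\ge0}H_j,\qquad H_j:=\sup_{f\in K}\ln M\big(2^j\gamma,K\cap B(f,2^{j+1}\gamma)\big)\le C\,\mathrm{fat}_K(c2^j\gamma).\tag3$$

**Proof (Theorem 9).** Statement 1 implies 2. Theorem 3 shows that 2 implies 3, and Theorem 5(2) shows that 3 implies 1. Lemma 10 shows that 4 implies 3.

Assume 3. Fix $n$ points with the uniform distribution, and let $B$ be the unit ball of the resulting $L_2$ space. By (3), $\ln N(t,\mathrm{co}(F))\le Ct^{-p}$ for $t\le1$. Let $T$ be the closure of $\mathrm{co}(F\cup-F)+tB$. Each member of $\mathrm{co}(F\cup-F)$ has the form $\lambda g-(1-\lambda)g'$ with $g,g'\in\mathrm{co}(F)$. Discretizing $g$, $g'$ and $\lambda$ shows that $\exp(Ct^{-p})$ translates of $4tB$ cover $T$.

Take $t$ to be a large constant times $n^{-1/p}$. If $t\le1$, Lemma 11 covers $B$, which contains all sign vectors, by at most $e^{n/10}$ translates of $CtT^\circ$. By Lemma 2(3), one translate contains sign vectors $b,b'$ that differ in more than $n/4$ places. Then $(b-b')/2$ assigns signs to more than a quarter of the points, and its sum against every $f\in F$ is at most $Ctn\le Cn^\beta$ in absolute value. If $t>1$, any choice of signs meets this bound.

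Repeat on the points that have no sign yet. The total is at most $C\sum_{j\ge0}((3/4)^jn)^\beta=O(n^\beta)$. $\square$

For example, halfspaces in $\mathbb R^d$, $d\ge2$, have discrepancy $\Theta(n^{1/2-1/(2d)})$ [18]. Theorem 9 then recovers the known exponent $(2d+1)/(d+1)$ for the threshold networks discussed in [15].

## 6 Convex Hulls of Boxes and Trees

A *box* is a product of $d$ intervals, which may be unbounded. An *orthant* is a box of the form $\{x:x_i\ge a_i\text{ for all }i\}$. In this section $d\ge2$ and $k$ are fixed, and constants may depend on them. For $0<\gamma\le1$, put
$$\varphi(\gamma)=\gamma^{-1}\ln^{d-1/2}(e/\gamma).$$

**Theorem 12** *Let $F$ be a class of $[-1,1]$-valued functions on $\mathbb R^d$ that contains all orthant indicators. Suppose each member of $F$ is a linear combination of at most $k$ box indicators with coefficients in $[-1,1]$. Then for all sufficiently small $\gamma$ and $\epsilon$, we have $\mathrm{fat}_{\mathrm{co}(F)}(\gamma)\asymp\varphi(\gamma)$ and*
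$$m_{\rm reg}(\mathrm{co}(F),\epsilon,\delta)\asymp m_{\rm ag}(\mathrm{co}(F),\epsilon,\delta)\asymp\frac{\ln^{d-1/2}(1/\epsilon)}{\epsilon^{3/2}}+\frac{\ln(1/\delta)}\epsilon .$$
*The lower bound on sample complexity holds even when $X$ is known to be uniform on $[0,1]^d$.*

The theorem covers indicators of boxes. For $k>d$, it also covers axis-parallel decision trees with at most $k$ leaves and leaf values in $[-1,1]$.

Let $G_\mu$ denote the distribution function of a probability measure $\mu$ on $[0,1]^d$, and let $\mathcal D$ be the set of all such functions. They lie in the $L_2([0,1]^d)$ closure of the convex hull of the orthant indicators.

**Corollary 13** *For every fixed $d\ge2$, the following hold as $\gamma,\eta\to0$ and $n\to\infty$.*

1. *In $L_2([0,1]^d)$, $\ln N(\gamma,\mathcal D)\asymp\gamma^{-1}\ln^{d-1/2}(1/\gamma)$.*
2. *Boxes in $\mathbb R^d$ have discrepancy $\mathrm{disc}(n)\asymp\ln^{d-1/2}n$.*
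3. *The Brownian sheet $W$ on $[0,1]^d$ satisfies $-\ln\mathbf{Pr}(\sup|W|\le\eta)\asymp\eta^{-2}\ln^{2d-1}(1/\eta)$.*

The three upper bounds are known [7, 24, 11]. We use the last two as stated here.

**Lemma 14** ([24], [11]) *For fixed $d\geq 2$, boxes in $\mathbb R^d$ have discrepancy $O(\ln^{d-1/2}n)$, and $-\ln\mathbf{Pr}(\sup|W|\le\eta)=O(\eta^{-2}\ln^{2d-1}(1/\eta))$.*

For the lower bounds we construct many distribution functions from a Riesz product, a device used in two dimensions by Temlyakov [28]. The approach of [5, 27, 28] seeks a test measure that correlates with every given sum of basis functions. We ask for correlation only with a typical Gaussian sum, but we also bound the second moments of the coefficients of the measure. These two estimates are enough to force large entropy.

Fix a large integer $\ell$. A dyadic box $R=I_1\times\dots\times I_d\subseteq[0,1)^d$ has *shape* $s=(s_1,\dots,s_d)$ if $|I_i|=2^{-s_i}$. For $0\le j\le\ell/2$, let $\mathcal R_j$ consist of the dyadic boxes of volume $2^{-\ell}$ with $s_1=j$. These have $q_j=\binom{\ell-j+d-2}{d-2}$ different shapes, and the boxes of each shape tile the cube. Put $q=\ell^{d-2}$, $\mathcal R=\bigcup_j\mathcal R_j$ and $n=|\mathcal R|$. Then
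$$q_j\asymp q,\qquad n\asymp\ell^{d-1}2^\ell .$$

For a dyadic interval $I$ with left half $I^-$ and right half $I^+$, define
$$h_I=\mathbf 1_{I^-}-\mathbf 1_{I^+},\qquad u_I=h_{I^-}-h_{I^+},\qquad\theta_I(t)=\frac4{|I|}\int_0^tu_I .$$
Functions of this form were used by Talagrand [27]. Let $h_R,u_R,\theta_R$ be the corresponding products over the $d$ coordinates. Orthogonality of the Haar functions $h_I$ shows that the $u_R$ are orthogonal, with $\|u_R\|^2=2^{-\ell}$. Each $\theta_R$ vanishes outside $R$, and
$$|\theta_R|\le1,\qquad\int\theta_R=0,\qquad\int\theta_Rh_R=2^{-d-\ell}.\tag4$$

Define a linear map $V:L_2([0,1]^d)\to\mathbb R^{\mathcal R}$ by $V_R(g)=(-4)^d2^{2\ell}\sqrt q\,\langle g,u_R\rangle$, and put $\Gamma=4^d2^{3\ell/2}\sqrt q$. Bessel's inequality and Fubini's theorem give, respectively,
$$|V(g)|\le\Gamma\|g\|,\qquad V_R(G_\mu)=2^\ell\sqrt q\int\theta_R\,d\mu.\tag5$$

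**Lemma 15** *There are constants $a,\Lambda>0$, depending only on $d$, with the following property. If $T=\{y\in V(\mathcal D):|y|\le\Lambda\sqrt n\}$ and $\alpha$ is a standard Gaussian vector in $\mathbb R^{\mathcal R}$, then*
$$\mathbf E\sup_{y\in T}\langle\alpha,y\rangle\ge an.$$

**Proof.** Define
$$Z_j(x)=\frac1{\sqrt{q_j}}\sum_{R\in\mathcal R_j}\alpha_Rh_R(x),\qquad\mu(x)=\prod_{0\le j\le\ell/2}\Big(1+\frac12\,\mathrm{sgn}\,Z_j(x)\Big).$$
Each $Z_j(x)$ is standard normal, and the processes $Z_j$ are independent.

For every $\alpha$, the positive function $\mu$ is a probability density. To see this, fix $x_2,\dots,x_d$. Then $Z_j$ depends only on the first $j+1$ binary digits of $x_1$, and it changes sign when digit $j+1$ is flipped. Averaging over the digits from last to first gives $\int\mu\,dx_1=1$. Put $y=V(G_\mu)$.

*First moment.* Let $R\in\mathcal R_j$. At a fixed $x$, the factors of $\mu(x)$ are independent with mean one, so
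$$\mathbf E[\alpha_R\,\mu(x)]=\tfrac12\,\mathbf E[\alpha_R\,\mathrm{sgn}\,Z_j(x)]=\frac{h_R(x)}{\sqrt{2\pi q_j}}.$$
By (4) and (5), for a suitable constant $a>0$,
$$\mathbf E[\alpha_Ry_R]=2^{-d}\sqrt{\frac q{2\pi q_j}}\ge2a.\tag6$$

*Second moment.* Fix points $x,x'$, and let $n_j$ be the number of boxes in $\mathcal R_j$ that contain both. The correlation $\rho_j$ of $Z_j(x)$ and $Z_j(x')$ satisfies $|\rho_j|\le n_j/q_j\le1$. By independence and the arcsine formula for Gaussian signs,
$$\mathbf E[\mu(x)\mu(x')]=\prod_j(1+t_j),\qquad t_j=\frac{\arcsin\rho_j}{2\pi},\qquad|t_j|\le\frac{n_j}{4q_j}\le\frac14.$$

Now let $x,x'$ be independent and uniform in a box $R\in\mathcal R$ of shape $s$. In coordinate $i$, their binary expansions share an initial segment of length $s_i+g_i$. The $g_i$ are independent, with $\mathbf{Pr}(g_i=t)=2^{-t-1}$ for $t\ge0$. Put $g=g_1+\dots+g_d$.

A box of shape $s'$ can contain both points only if $e_i:=s_i+g_i-s_i'\ge0$ for all $i$. The entries of $s$ and of $s'$ both sum to $\ell$, so $\sum_ie_i=g$. Hence at most $(g+1)^{d-1}$ shapes qualify, and $s_1'$ takes at most $g+1$ values among them. So $\sum_jn_j\le(g+1)^{d-1}$, and at most $g+1$ of the $t_j$ are non-zero. Therefore
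$$\Big|\prod_j(1+t_j)-1\Big|\le\Big(\sum_j|t_j|\Big)\prod_j(1+|t_j|)\le\frac Cq\,(g+1)^{d-1}\Big(\frac54\Big)^{g+1}.$$
Since $5/4<2$, the right side has expectation at most $C/q$. Because $\int\theta_R=0$, we may subtract 1 from the product when computing the second moment. Thus
$$\mathbf Ey_R^2=q\,\mathbf E_{x,x'}\Big[\theta_R(x)\theta_R(x')\Big(\prod_j(1+t_j)-1\Big)\Big]\le C.\tag7$$

*Truncation.* By (6) and (7), $\mathbf E\langle\alpha,y\rangle\ge2an$ and $\mathbf E|y|^2\le Cn$. By the inequalities of Hölder and Markov, the event $|y|>\Lambda\sqrt n$ contributes to $\mathbf E\langle\alpha,y\rangle$ at most
$$(\mathbf E|\alpha|^4)^{1/4}\,(\mathbf E|y|^2)^{1/2}\,(C/\Lambda^2)^{1/4}\le Cn/\sqrt\Lambda.$$
This is at most $an$ when $\Lambda$ is large. Outside that event, $y\in T$. Finally, Lebesgue measure shows that $0\in T$, so the supremum is never negative. The lemma follows. $\square$

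**Lemma 16** *For small $\gamma$, every cover of $\mathcal D$ by closed $\gamma$-balls of $L_2([0,1]^d)$, with arbitrary centres, has at least $\exp(c\varphi(\gamma))$ members.*

**Proof.** Put $\gamma_\ell=a\sqrt n/(2\Gamma)\asymp\sqrt\ell\,2^{-\ell}$. By (5), a cover by $N$ balls of radius $\gamma_\ell$ gives a cover of $T$ by $N$ balls of radius $a\sqrt n/2$. Those that meet $T$ have centres of norm at most $(\Lambda+a)\sqrt n$. Lemma 15 and the usual bound on a maximum of Gaussian variables give
$$an\le an/2+(\Lambda+a)\sqrt{2n\ln N}.$$
Thus $\ln N\ge cn$. Now $n\asymp\ell^{d-1}2^\ell\asymp\varphi(\gamma_\ell)$. Consecutive values of $\gamma_\ell$ have bounded ratio, so monotonicity extends the bound to all small $\gamma$. $\square$

**Proof (Theorem 12).** Let $K=\mathrm{co}(F)$. The discrepancy of $F$ is at most $k$ times that of boxes. Lemmas 10 and 14 therefore give $\mathrm{fat}_K(\gamma)\le C\varphi(\gamma)$. Since $\varphi(\lambda\gamma)\le C\lambda^{-3/2}\varphi(\gamma)$ for $\lambda\le1$, Theorem 5(2) gives the upper bound on $m_{\rm ag}$, and hence on $m_{\rm reg}$.

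Let $P$ be uniform on $[0,1]^d$. A finite cover of $K$ by closed balls also covers $\mathcal D$. By Lemma 16, the quantities in (3) satisfy $\sum_jH_j\ge c\varphi(\gamma)$. The upper bound on $\mathrm{fat}_K$ gives $H_j\le C2^{-j}\varphi(\gamma)$. So there is a constant $J$ such that, for every small $\gamma$,
$$H_j\ge c\varphi(\gamma)\quad\text{for some }j\le J.$$
By (3) again, $\mathrm{fat}_K(c\gamma)\ge c\varphi(\gamma)$, which proves the claim about the dimension.

Taking $\gamma=2\sqrt\epsilon$, we also obtain $\exp(c\varphi(\gamma))$ members of $K$ with pairwise distances in $(2\sqrt\epsilon,2^{J+3}\sqrt\epsilon]$. Lemma 4 gives the lower bound on sample complexity for uniform inputs. $\square$

**Proof (Corollary 13).** The lower bound in part 1 is Lemma 16. The upper bound follows from (3) and Theorem 12.

For part 2, consider a large number $n$ of points and put $\gamma=c'n^{-1}\ln^{d-1/2}n$. If $c'$ is small, Theorem 12 shows that the convex hull of the box indicators $\gamma$-shatters $n$ points. Lemma 10 gives $\mathrm{disc}(n)\ge c'\ln^{d-1/2}n$, and Lemma 14 gives the matching upper bound.

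For part 3, return to the notation of Lemma 15. The variables $\alpha_R=2^{\ell/2}\int u_R\,dW$ are independent and standard normal. The conditional expectation of $W$ given $\alpha$ is
$$W'=4^{-d}2^{-\ell/2}\sum_{R\in\mathcal R}\alpha_R\theta_R .$$
By (5), $\int W'd\mu=\langle\alpha,V(G_\mu)\rangle/\Gamma$ for every probability measure $\mu$. Hence $\sup|W'|\ge\Phi(\alpha)/\Gamma$, where $\Phi(\alpha)=\sup_{y\in T}\langle\alpha,y\rangle$.

The function $\Phi$ is $\Lambda\sqrt n$-Lipschitz and has mean at least $an$. The process $W-W'$ is centred Gaussian and independent of $W'$. With $\eta_\ell=an/(2\Gamma)$, Anderson's inequality and Gaussian concentration give
$$\mathbf{Pr}(\sup|W|\le\eta_\ell)\le\mathbf{Pr}(\sup|W'|\le\eta_\ell)\le\mathbf{Pr}(\Phi\le an/2)\le\exp\Big(-\frac{a^2n}{8\Lambda^2}\Big).$$
Here $\eta_\ell\asymp\ell^{d/2}2^{-\ell/2}$, so $n\asymp\eta_\ell^{-2}\ln^{2d-1}(1/\eta_\ell)$. Monotonicity extends the bound to all small $\eta$, and Lemma 14 gives the reverse inequality. $\square$

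## 7 Discussion

For a bounded convex class, regression to accuracy $\epsilon$ costs $1/\epsilon$ examples per dimension, where dimension is measured at scale about $\sqrt\epsilon$. The upper bound depends on convexity through Lemma 8, where averages of functions that shatter different sets are used to shatter a much larger set. The indicators of single points show that the conclusion fails when such averages are not available.

Some condition on the finer scales is necessary in the agnostic case. Consider all functions from an infinite domain to $[-\gamma,\gamma]$, with $\gamma^2\ll\epsilon\ll\gamma$. This class has dimension zero at scale $c\sqrt\epsilon$. Yet it cannot be learned agnostically to accuracy $\epsilon$: with arbitrary $\pm1$ labels on a large set, the best function gains about $2\gamma$ on points that the learner has not seen. We do not give an exact agnostic formula for all convex classes. Nor is the net estimator of Theorem 5(1) claimed to be computationally efficient.

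For trees of fixed size on a fixed number of inputs, the convex hull costs $\epsilon^{-3/2}$ examples times a logarithmic factor, which Theorem 12 determines. We have not tracked how the constants depend on $d$ and $k$. Lemma 15 concerns Gaussian coefficients, so it does not prove the small ball inequality for all coefficients that is conjectured in the literature (see [5]). It also says nothing about the discrepancy of point sets relative to Lebesgue measure.

## Appendix

**Proof (Lemma 2).** For part 1, let $f_b$ be the restriction of the witness for $b$. Suppose a point $y$ of the product lies outside the convex hull of the $f_b$. Then some vector $a$ has $\langle a,y-z\rangle>\langle a,f_b-z\rangle$ for all $b$. Choose $b$ to match the signs of $a$. The right side is then at least $\sum_i|a_i|t_i$, while the left side is at most this sum, a contradiction.

For part 2, take a $\gamma$-shattered set of indices and its finitely many witnesses. At index $i$, each witness with sign $+1$ exceeds each witness with sign $-1$ by at least $2\gamma$ after $\psi_i$ is applied. Since $\psi_i$ is non-decreasing and 1-Lipschitz, the same holds before it is applied. Place the new level midway between the two groups. The corresponding points are distinct, because two non-decreasing functions of the same number cannot realize both patterns $(+,-)$ and $(-,+)$.

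For part 3, Hoeffding's inequality shows that a Hamming ball of radius $n/4$ has at most $2^ne^{-n/8}$ elements. Choose vectors from $S$ greedily. $\square$

**Proof (Lemma 4).** Under hypothesis $i$, let $X$ have distribution $P$ and let $Y\in\{\pm2\}$ have conditional mean $f_i(X)$. The label probabilities lie in $[1/4,3/4]$. So the Kullback-Leibler divergence between samples of size $m$ under any two hypotheses is at most $\kappa=mD^2/3$.

An output with excess loss at most $\epsilon$ is within $\sqrt\epsilon$ of $f_i$, and therefore identifies $i$. The two-point testing bound and Fano's inequality [29] give
$$2\delta\ge\tfrac12e^{-\kappa},\qquad(1-\delta)\ln M\le\kappa+\ln2 .$$
Since $\delta\le1/8$, the first inequality yields $\kappa\ge\frac13\ln(1/\delta)\ge\ln2$. The second then yields $\kappa\ge\frac7{16}\ln M$. $\square$
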